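# Resilient Supervisor Synthesis Against Covert Attackers of Bounded Size: Decidability and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded synthesis looks for a supervisor with $n$ states that resists every covert attacker with $m$ states, and increases $n$ when it fails. We remove the bound on the supervisor. For arbitrary control and attack constraints, with actuator attacks, sensor replacement attacks, a range specification and a non-blocking requirement, it is decidable whether a supervisor of any size resists all covert attackers with at most $m$ states. With the alphabet part of the input, the problem is 2EXPTIME-complete for attackers that do not eavesdrop the control commands, for every fixed $m\ge1$. It is 3EXPTIME-complete for attackers that do, for every fixed $m\geq2$. Against two-state eavesdroppers, triply exponentially many supervisor states always suffice and are sometimes necessary. For a fixed instance, the least supervisor size, as a function of $m$, is eventually constant, eventually infinite, or between $\Omega(\log m)$ and $2^{2^{O(m\log m)}}$. We give fixed instances on which it is $\Theta(\log m)$ and $2^{2^{\Theta(m)}}$.

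## 1 Introduction

A supervisor that is correct for its plant may fail once an attacker can tamper with the actuators or the sensors. Research on discrete-event systems addresses both the construction of attackers [3] and the construction of supervisors that withstand them [1, 2, 4–7]. This paper concerns covert attackers, which must be able to cause damage and must never be detected before causing it.

Lin and Su [1] pose the defender's problem in a general form. Actuator and sensor attacks are combined, and the observations of the two parties are unrelated. The unattacked closed loop must be non-blocking and lie in a prescribed range. Their method bounds the supervisor by $n$ states and the attacker by $m$ states, solves the resulting Boolean constraints, and increases $n$ on failure. It is motivated by the expectation that successful attackers tend to be small.

The method cannot report that no supervisor exists, even for $m=1$, because it has no bound at which the search over $n$ may stop. We supply such a bound and show that it cannot be substantially improved. Our results, all in the model of [1], are the following.

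- It is decidable whether a supervisor of any size resists all covert attackers with at most $m$ states, and one can be constructed when it exists (Theorem 1). No restriction is placed on the control or attack constraint.
- We determine the complexity for both classes of attackers, with $m$ fixed, unary or binary (Theorem 2). For every fixed $m\ge 2$, eavesdropping raises it from 2EXPTIME-complete to 3EXPTIME-complete. The lower bounds use growing alphabets and attacks on unobservable actuator events.
- There are solvable instances on which two-state eavesdroppers force a triply exponential supervisor. On these instances the counter example guided loop of [1] needs doubly exponentially many counter examples, however they are chosen (Theorem 3).
- For a fixed instance, a least supervisor size that is finite for all $m$ but unbounded grows at least logarithmically and at most doubly exponentially in $m$ (Theorem 4). Both extremes occur, the upper one up to a factor $\log m$ in the top exponent (Theorem 5).

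The closest decidability results restrict the architecture instead of the attacker's size. Su [4] treats sensor attackers that have the supervisor's observation capability. Tai, Lin and Su [5] treat actuator attackers that observe every event they attack, with a prescribed closed-loop behavior and a different monitor and notion of covertness. The works [6, 7] synthesize against a given attack model. Bounds on the opponent's size were studied in temporal synthesis by Kupferman, Lustig, Vardi and Yannakakis [8], and the relative sizes of opposing automata in repeated games by Ben-Porath [9]. We do not decide existence against attackers of unbounded size.

Several ideas below are borrowed. The upper bound combines the subset construction for imperfect information [11] with obligation sets in the manner of Miyano and Hayashi [13]. The lower bound uses alternation [10], a hidden choice of the tape cell to be checked [11], and nested counters [14]. Our consistency test adapts the one by which multi-prover proofs make a prover behave as a fixed table [12].

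Section 2 fixes notation and Section 3 outlines the approach. Section 4 states the problem and Section 5 solves it. Sections 6 and 7 give the lower bounds, Section 8 treats fixed instances, and Section 9 concludes.

## 2 Preliminaries

Automata are finite, deterministic and possibly partial, unless stated otherwise. We write $L(G)$ and $L_m(G)$ for the closed and marked behaviors of $G$, and $\overline G$ for its completion by an unmarked dump state. The synchronous product is denoted by $\Vert$. An automaton is non-blocking if a marked state is reachable from every reachable state. It is $m$-bounded if it has at most $m$ states. A Moore machine is a complete automaton with an output at each state.

By [10], 2EXPTIME and 3EXPTIME consist of the languages accepted by alternating Turing machines in space $2^{n^{O(1)}}$ and $2^{2^{n^{O(1)}}}$, respectively. We use the following standard normal form.

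Each step is determined by a bit $x$ chosen by the existential player and then a bit $y$ chosen by the universal player. Every computation reaches an accepting or a rejecting state and idles there. The input is therefore accepted iff the existential player can avoid rejection forever.

The tape has cells $0,\dots,N-1$, where $N$ is any sufficiently large number. The two outer cells hold a boundary symbol. A head that tries to enter one of them stays in place and is told so. A configuration is a word of length $N$ over a fixed alphabet. Each inner symbol of the next configuration is a function $\Phi$ of $x$, $y$ and the symbols in that cell and its two neighbors.

## 3 Main Idea

A supervisor can defeat a covert attacker by exposing it on one finite run, or by denying it damage on all runs. Given finitely many attackers, we guess which are to be exposed and follow all of them in parallel. This costs one exponential in the number of attackers. That number is exponential in the size of an attacker's transition table. An eavesdropper's table has a column for each of the exponentially many commands, which accounts for the third exponential.

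For the lower bound, we force the supervisor to write out a computation. Each attacker stores the address of one tape cell and lets the plant check that cell. The supervisor does not know which attacker is present, so it must be correct everywhere.

An attacker could fake an error by changing its address during the run. We use covertness to prevent this. The plant marks two moments, visibly only to the supervisor. The supervisor certifies that the attacker faced the same question at both, and different answers then raise an alarm. This test binds attackers of every size.

## 4 System Setup and Problem Formulation

### 4.1 System Setup

We recall the model of [1], describing its attacked closed-loop system by the strings it generates.

**Plant and supervisor.** The plant is $G=(Q,\Sigma,\delta,q_0,Q_m)$. A control constraint specifies the controllable events $\Sigma_c$ and the observable events $\Sigma_o$. Their complements are $\Sigma_{uc}$ and $\Sigma_{uo}$, and $P_o$ is the projection onto $\Sigma_o$. The set of commands is $\Gamma=\{\gamma\mid\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$.

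A supervisor $S$ is an automaton over $\Sigma$ with all states marked. Uncontrollable events are defined at every state, and unobservable events label only self-loops. Its command $S(w)$ after the readings $w\in\Sigma_o^*$ is the set of events defined at the state reached by $w$.

**Damage automaton.** This is a complete automaton $H$ over $\Sigma$, with state set $W$, whose only marked state is a sink.

**Attacker.** An attack constraint specifies $\Sigma_{o,A}\subseteq\Sigma$, $\Sigma_{a,A}\subseteq\Sigma_c$, $\Sigma_{s,A}\subseteq\Sigma_o$ and a reflexive replacement relation $R$ on $\Sigma_{s,A}$. Let $\Sigma^\#_{s,A}$ be a disjoint copy of $\Sigma_{s,A}$.

An attacker is an automaton $A$ over $\Sigma\cup\Sigma_{s,A}^\#\cup\Gamma$ in which only events of $\Sigma_{a,A}\cup\Sigma_{s,A}^\#$ may be undefined. A *non-eavesdropping* attacker changes state only on $\Sigma_{o,A}\cup\Sigma_{s,A}^\#$. An *eavesdropping* attacker may also change state on $\Gamma$.

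**Attacked closed-loop system.** A *run* is a prefix of a word
$$\gamma_0u_0o_0\,\gamma_1u_1o_1\cdots,\qquad \gamma_i\in\Gamma,\quad u_i\in\Sigma_{uo}^*.$$
Each $o_i$ is either an event $\sigma\in\Sigma_o-\Sigma_{s,A}$, with *reading* $r_i=\sigma$, or a pair $\sigma\sigma'^\#$ with $(\sigma,\sigma')\in R$, with reading $r_i=\sigma'$. The plant events of $u_io_i$ must lie in $\gamma_i\cup\Sigma_{a,A}$, and the plant events of the run must form a string of $L(G)$. The run is *honest* if the plant events of each $u_io_i$ lie in $\gamma_i$ and no reading is altered.

A run of $(S,A)$ is a run in $L(A)$ in which every command $\gamma_i$ satisfies
$$r_0\cdots r_{i-1}\in P_oL(S\Vert G),\qquad \gamma_i=S(r_0\cdots r_{i-1}).$$
It is *damaging* if its plant string lies in $L_m(H)$. It raises an *alarm* if its word of readings is outside $P_oL(S\Vert G)$, and then it has no continuation. It is *exposing* if it raises an alarm and is not damaging.

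The attacker $A$ *succeeds* against $S$ if $(S,A)$ has a damaging run and no exposing run. Otherwise $S$ *defeats* $A$.

### 4.2 Problem Formulation

An instance consists of $G$, $H$, the two constraints, and automata $G_1,G_2$ with state sets $Q_1,Q_2$. We denote its size by $s$. A supervisor is *admissible* if $S\Vert G$ is non-blocking and
$$L_m(G_1)\subseteq L_m(S\Vert G)\subseteq L_m(G_2).$$
Fix one of the two attacker classes. A supervisor is *$m$-resilient* if it defeats every $m$-bounded attacker of that class, and *resilient* if it defeats every attacker of that class.

**Problem 1.** Given an instance and $m\geq1$, decide whether an admissible $m$-resilient supervisor exists.

Let $\nu(m)$ be the least number of states of such a supervisor, with $\nu(m)=\infty$ if there is none. The bounded problem of [1], with parameters $n$ and $m$, asks whether $\nu(m)\le n$.

## 5 Synthesis of Resilient Supervisors Against Bounded Attackers

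We first treat an arbitrary finite set of attackers.

**Proposition 1.** *Let $\mathcal A$ be a nonempty finite set of attackers with $\Vert\mathcal A\Vert$ states in total. In time $2^{s^{O(1)}\Vert\mathcal A\Vert}$ one can decide whether an admissible supervisor defeats every member of $\mathcal A$, and construct one if so. Allowing infinite-state supervisors does not change the answer.*

*Proof.* Assume $L_m(G_1)\subseteq L_m(G)$, since otherwise no supervisor is admissible.

*Situations.* A history is a word $h=\gamma_0r_0\cdots\gamma_{t-1}r_{t-1}$. Consider the runs with these commands and readings that end with $o_{t-1}$, or the empty run if $t=0$. Let $K_0(h)$ be the set of states of $G\Vert\overline{G_1}\Vert\overline{G_2}$ reached by the honest ones. For $A\in\mathcal A$, let $K_A(h)$ be the set of states of $G\Vert H\Vert A$ reached by those in $L(A)$.

These sets form the *summary* of $h$. The summary of $h\gamma r$ is computable from $\gamma$, $r$ and the summary of $h$. If the commands of $h$ are those of $S$, its readings lie in $P_oL(S\Vert G)$ iff $K_0(h)\neq\varnothing$.

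A *situation* $p$ is a summary with $K_0\ne\varnothing$, together with a command $\gamma$. It is *initial* if its summary is that of the empty history. The following notions depend only on $p$.

- $U(p)$ is the set of plant states reachable from $K_0$ by unobservable events of $\gamma$.
- A reading $r$ is *expected* if the next summary has $K_0\ne\varnothing$. The situations with that summary are the *$r$-successors* of $p$.
- $p$ is *in range* if every triple $(q,q_1,q_2)$ reachable from $K_0$ by unobservable events of $\gamma$ satisfies two conditions. If $q$ is marked, so is $q_2$. Every event leading from $q_1$ to a co-reachable state of $\overline{G_1}$ belongs to $\gamma$.
- $A$ *harms* at $p$ if, from some state of $K_A$, a prefix of one further segment $\gamma uo$ allowed by $A$ reaches the marked state of $H$.
- $A$ is *exposed* at $p$ if, for some unexpected reading, the next set $K_A$ contains a state whose $H$-component is unmarked.

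A supervisor visits one situation for each word of $P_oL(S\Vert G)$. It satisfies the range specification iff all visited situations are in range. The pair $(S,A)$ has a damaging run iff $A$ harms at a visited situation. It has an exposing run iff $A$ is exposed at one.

*Obligations.* Let $\Pi$ be a set of situations. We define $p\vdash_\Pi O$, for $p\in\Pi$ and nonempty $O\subseteq\mathcal A\cup U(p)$, as the least relation closed under the following rule. For each expected $r$, choose an $r$-successor $p_r\in\Pi$ and a set $O_r$ that is empty or satisfies $p_r\vdash_\Pi O_r$. Then $p\vdash_\Pi O$, provided that:

1. each attacker in $O$ is exposed at $p$ or belongs to some $O_r$;
2. from each plant state in $O$, a string of unobservable events of $\gamma$ leads to a marked state, or such a string followed by some $r\in\gamma\cap\Sigma_o$ leads to a state in $O_r$.

The *rank* of $(p,O)$ is the least height of a derivation. Call $\Pi$ *closed* if $p\vdash_\Pi U(p)$ for all $p\in\Pi$. The relation is monotone in $\Pi$, so each set of situations has a largest closed subset, obtained by repeated deletion.

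For $\mathcal E\subseteq\mathcal A$, let $\Pi_{\mathcal E}$ be the largest closed set of situations that are in range and at which no attacker outside $\mathcal E$ harms. We claim that the required supervisor exists iff
$$p_0\vdash_{\Pi_{\mathcal E}}\mathcal E\cup U(p_0)\quad\text{for some }\mathcal E\subseteq\mathcal A\text{ and some initial }p_0.\tag{1}$$

*Necessity.* Let $S$, possibly infinite-state, be admissible and defeat all of $\mathcal A$. Let $\mathcal E$ be the set of attackers it exposes and $\Pi$ the set of situations it visits. These situations are in range, and no attacker outside $\mathcal E$ harms at them.

At any visit to $p$, non-blockingness gives each state of $U(p)$ a finite continuation to a marked state. Choose one for each state and distribute the obligations according to the next reading of these continuations. Induction on their greatest length gives $p\vdash_\Pi U(p)$. Hence $\Pi\subseteq\Pi_{\mathcal E}$. At the initial visit, add one exposing run for each member of $\mathcal E$. The same induction gives (1).

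*Sufficiency.* Assume (1) and fix a derivation of least height for each derivable pair $(p,O)$. These pairs are the states of the supervisor, and the pair in (1) is initial. At $(p,O)$ the supervisor issues the command of $p$. On an expected reading $r$, it moves to $(p_r,O_r)$ if $O_r\ne\varnothing$ and to $(p_r,U(p_r))$ otherwise. We call the latter move a *refill*. The other enabled events label self-loops.

This supervisor visits only $\Pi_{\mathcal E}$. It therefore satisfies the range specification and denies damage to the attackers outside $\mathcal E$. Every move other than a refill decreases the rank. Following an obligation through conditions 1 and 2 thus discharges it after finitely many moves. In particular, every member of $\mathcal E$ is exposed.

Consider any reachable state of the unattacked closed loop, with supervisor state $(p,O)$ and plant state $q\in U(p)$. Since $p\vdash_{\Pi_{\mathcal E}}U(p)$, the plant can reach a marked state or produce another reading. Repeating this, it reaches a marked state or a refill. After a refill its current state is an obligation, and so it can reach a marked state. The closed loop is non-blocking.

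*Cost.* There are at most
$$|\Gamma|\cdot2^{\,|Q|(|Q_1|+1)(|Q_2|+1)+|Q||W|\Vert\mathcal A\Vert+|Q|+|\mathcal A|}$$
pairs $(p,O)$. An application of the rule selects at most $|\Sigma|$ of them. Enumerating $\mathcal E$ and computing the two fixed points therefore takes the stated time. ∎

We may give every $m$-bounded attacker exactly $m$ states by adding unreachable ones. Each entry of its transition table has at most $m+1$ values. For non-eavesdropping attackers, and whenever $m=1$, all entries for commands are forced. The number of attackers to consider is thus at most
$$\mu=\begin{cases}(m+1)^{2m|\Sigma|}&\text{without eavesdropping, or if }m=1,\\ (m+1)^{m(2|\Sigma|+|\Gamma|)}&\text{otherwise.}\end{cases}$$
Applying Proposition 1 to all of them gives the next theorem.

**Theorem 1.** *For both attacker classes and arbitrary control and attack constraints, Problem 1 is decidable in time $2^{s^{O(1)}m\mu}$. If $\nu(m)$ is finite, then $\nu(m)\le2^{s^{O(1)}m\mu}$, and an admissible $m$-resilient supervisor can be constructed within the same time.*

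This is a stopping rule for the search over $n$. If the alphabet and $m$ are both fixed, the bound is singly exponential in $s$.

## 6 Complexity of the Synthesis Problem

### 6.1 Model Transformation

All our lower bounds are expressed in a simpler model, which we translate into that of Section 4.

An *audit game* has an integer $k\ge1$ and finite nonempty sets $\Theta$ of signals, $B$ of answers and $E$ of readings. A *round* is a tuple
$$(a,\theta,b,e)\in\{0,1\}^k\times\Theta\times(B\cup\{\bot\})\times E,$$
and a *transcript* is a finite sequence of rounds. The game also has three nondeterministic automata on transcripts: $F$ for fouls, $D$ for damage and $X$ for exposure. A transition is labelled by a conjunction of literals on the bits of $a$ and by values of $\theta,b,e$. The labels of $F$ omit $\theta$ and $b$.

A *strategy* $f$ is a Moore machine with inputs in $E$ and outputs in $\{0,1\}^k$. A transcript *follows* $f$ if each $a$ is the output of $f$ on the preceding readings. The strategy is *legal* if $F$ accepts no transcript that follows it.

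An *adversary* is a Moore machine that reads $a$ and then $\theta$ in each round, and outputs a subset of $B$, its *offer*. It is *deaf* if it never changes state on reading $a$. It *permits* a transcript if every $b$ is $\bot$ or belongs to the offer of that round. It *beats* $f$ if, among the permitted transcripts that follow $f$, at least one is accepted by $D$ and none by $X$.

**Lemma 1.** *An audit game can be translated in polynomial time into an instance without sensor attacks such that:*

*(a) Every admissible $n$-bounded supervisor $S$ yields a legal $n$-bounded strategy $f_S$. If an $m$-bounded adversary beats $f_S$, then an $m$-bounded attacker succeeds against $S$. This attacker is non-eavesdropping if the adversary is deaf.*

*(b) Every legal $n$-bounded strategy $f$ yields an admissible $n$-bounded supervisor $S_f$. Every $m$-bounded attacker $A$ yields an $m$-bounded adversary, independent of $f$, that beats $f$ whenever $A$ succeeds against $S_f$.*

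*Proof.* Put
$$\Sigma_o=E\cup\{\mathit{alert}\},\qquad \Sigma_{o,A}=\Theta,\qquad \Sigma_{a,A}=B\cup\{\alpha\},$$
$$\Sigma_c=\Sigma_{a,A}\cup\{u_{j,0},u_{j,1}\mid1\le j\le k\}.$$
There are also *silent* events, which nobody controls or observes, including an event $\mathit{dmg}$.

From the initial plant state, two silent events lead to a clock and to a copy of $F$. The event $\alpha$ leads to a state from which two silent events lead to copies of $D$ and $X$.

The clock has states $c_0,\dots,c_k$ and is entered at $c_0$. Both $u_{j,0}$ and $u_{j,1}$ lead from $c_{j-1}$ to $c_j$. Each $e\in E$ leads from $c_k$ to $c_0$. For each $j$, a path labelled $u_{j,0}u_{j,1}$ leads from $c_k$ to a state $\mathit{bad}$.

In the copies, each transition is replaced by a path. The path starts with a silent event of its own, continues with $u_{j,i}$ for each literal $a_j=i$, and ends with $\theta$, $b$, $e$. We omit $b$ when it is $\bot$, and omit $\theta$ and $b$ in $F$. Accepting states of $D$ have a $\mathit{dmg}$-transition to a dead state. Those of $X$ have an $\mathit{alert}$-transition to a dead state.

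All plant states except $c_0,\dots,c_{k-1}$ are marked. Obtain $G_2$ from $G$ by unmarking $\mathit{bad}$, the accepting states of $F$ and all states reached through $\alpha$. Let $L_m(G_1)=\varnothing$, and let $H$ mark the strings containing $\mathit{dmg}$.

Suppose $S$ is admissible. Its first command excludes $\alpha$. Whenever the clock is at $c_0$, non-blockingness forces the command to contain one of $u_{j,0},u_{j,1}$ for each $j$, and $G_2$ forbids both. By induction, every word of $E^*$ is observed in the unattacked closed loop, and the command after it encodes a vector $a$. This defines $f_S$. It is legal, because otherwise the copy of $F$ could reach an accepting state.

Conversely, a legal $f$ gives the admissible supervisor $S_f$ that has the transitions of $f$ and issues $\gamma(a)=\Sigma_{uc}\cup\{u_{j,a_j}\mid 1\le j\le k\}$.

Under any admissible supervisor, a run raises an alarm exactly when it contains $\mathit{alert}$, and such a run is not damaging. An attacker that disables $\alpha$ after the first command cannot cause damage. One that enables it observes, in the copies of $D$ and $X$, just the signals and, if it eavesdrops, the commands. Its only remaining decisions are which events of $B$ to enable. Its damaging and exposing runs therefore correspond to the permitted transcripts accepted by $D$ and $X$, respectively.

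For (a), let the attacker always enable $\alpha$ and simulate the adversary, decoding $a_j=1$ iff $u_{j,1}\in\gamma$. For (b), let the adversary simulate $A$, feeding it $\gamma(a)$ for each $a$. ∎

In the games below, $a$ includes a bit $\mathit{cert}$, and $e$ includes a bit saying whether the round is *marked*. A transcript *audits* rounds $t<t'$ if its last round is $t'+1$, that round has $\mathit{cert}=1$, and $t,t'$ are the only marked rounds before it.

A strategy is *discreet* if it sets $\mathit{cert}=1$ only directly after the second mark, and its other output bits do not depend on marks. We use the following observation repeatedly.

**Remark 1.** Let a transcript follow a discreet strategy and have at most one mark before round $t'$. Mark exactly the rounds $t<t'$, cut after $t'$, and append a round with answer $\bot$. The strategy's outputs, the signals and hence the offers are unchanged through round $t'$. If the strategy certifies this pair, then any answers offered at $t$ and $t'$ occur together in a permitted audit.

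### 6.2 Simulation of Alternating Machines

Fix an alternating machine $M$ and an input $w$. Choose $\kappa\ge1$ and put $\ell=2^\kappa$ and $N=2^\ell$, where $N$ cells suffice for $M$ on $w$. We construct a game of size polynomial in $\kappa+|w|$.

The vector $a$ consists of a $\kappa$-bit *position*, an address bit, a configuration symbol, the bit $x$ and $\mathit{cert}$. A reading consists of the bit $y$ and the mark. There is one signal, and $B=\{0,1\}$.

Rounds are grouped into *blocks* of length $\ell$. The address bits of a block, least significant first, give its *address*. Its *symbol* is the one in its first round. A *row* ends with a block of address $N-1$, and the bits $x,y$ of that block's last round are the row's *choices*. Rows are intended to be successive configurations.

The automaton $F$ accepts when one of the following occurs.

- **F1.** The positions do not run through $0,1,\dots,\ell-1$ cyclically, starting at $0$.
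- **F2.** The first address is not $0$, or a block of address $0$ or $N-1$ has a non-boundary symbol.
- **F3.** A block preceding the first one of address $N-1$ disagrees with the initial configuration, extended by blanks, or some symbol contains the rejecting state.
- **F4.** The transcript audits two rounds with different positions.

For F1 and F4, the automaton guesses an offending bit. For F3, it counts only up to $|w|+2$ blocks. Block boundaries are read from the position field, which every legal strategy writes correctly. Thus $F$ has polynomial size.

The automaton $X$ accepts the audits of two rounds whose answers differ and are not $\bot$.

A block *matches* if its answers equal its address bits. The automaton $D$ accepts the transcripts without marks and without $\bot$ that contain one of the following errors.

- **D1.** In two consecutive blocks, let $t$ and $t'$ be the first rounds with answer $1$. The address bit at $t'$ differs from the sum modulo $2$ of the address bit at $t$ and the carry. The carry is $1$ iff all earlier address bits in the block of $t$ are $1$.
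- **D2.** A matching block $\beta$ has address other than $0$ and $N-1$. The symbol of the next matching block differs from the value of $\Phi$ on the symbols of $\beta$ and its two neighbors and on the choices of $\beta$'s row.

For fixed $M$, both checks need only a constant number of states.

For $g:\{0,\dots,\ell-1\}\to\{0,1\}$, a *table adversary* for $g$ offers $\{g(i)\}$ in each round of position $i$. We identify $g$ with the address having these bits.

**Lemma 2.** *(a) If no table adversary beats a legal strategy $f$, then on unmarked readings the rows of $f$ form the computation of $M$ on $w$ under their choices, and $M$ accepts $w$.*

*(b) If $M$ accepts $w$, then some legal strategy is beaten by no adversary.*

*Proof.* (a) By F4, $f$ audits only equal positions. A table adversary therefore permits no transcript that follows $f$ and is accepted by $X$. Since it does not beat $f$, it permits none accepted by $D$.

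Take the table whose only $1$ is at position $i$. By D1, bit $i$ of each address is the one required by incrementing the previous address. This holds for every $i$, so by F2 the addresses run cyclically through $0,\dots,N-1$.

Under table $j$, the matching blocks are now exactly those of address $j$. By D2, every inner cell is updated correctly. By F2 and F3, the boundaries and the first row are correct, and no row is rejecting.

The existential player can simulate $f$, supplying the universal player's bit in the last round of each row and $0$ elsewhere. In that round, $f$ outputs $x$ before it reads $y$. Hence $M$ accepts.

(b) The existential player has a winning strategy that depends only on the configuration. Let $f$ be the discreet strategy that writes the resulting computation and certifies exactly the pairs of rounds with equal positions. It is finite-state and legal.

Suppose an adversary beats $f$, and take a permitted transcript accepted by $D$. By Remark 1, any two answers offered along it, in distinct rounds of the same position, are equal. Otherwise $X$ would accept a permitted audit. The answers thus come from a single table. Then D1 and D2 report only real errors in the addresses or in the computation, and there are none. ∎

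**Theorem 2.** *With the alphabet part of the input, Problem 1 has the following complexity under polynomial-time reductions.*

| Attackers | Bound $m$ | Complexity |
|---|---|---|
| non-eavesdropping | any fixed $m\ge1$, or unary | 2EXPTIME-complete |
| non-eavesdropping | binary | 3EXPTIME-complete |
| eavesdropping | $m=1$ | 2EXPTIME-complete |
| eavesdropping | any fixed $m\ge2$, unary or binary | 3EXPTIME-complete |

*The lower bounds hold without sensor attacks. They also hold under the promise that every positive instance has an admissible supervisor that defeats attackers of all sizes.*

*Proof.* The upper bounds follow from Theorem 1 and $|\Gamma|\le2^{|\Sigma|}$.

By Lemmas 1 and 2, if $M$ accepts $w$, the constructed instance has an admissible resilient supervisor. If $M$ rejects $w$, then for every admissible $S$ some table adversary beats $f_S$. It remains to implement the tables with few states.

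*Two states, with eavesdropping.* On reading a vector with position $i$, move to state $g(i)$. At state $b$, offer $\{b\}$. Taking $\kappa$ polynomial in $|w|$ gives doubly exponential space and proves the last row.

*$\ell$ states, without eavesdropping.* Count signals modulo $\ell$ and offer the corresponding entry of $g$. The bound $m=\ell$ has $\kappa+1$ binary digits, which proves the second row.

*One state.* Take $\kappa=O(\log|w|)$, so that $\ell$ is polynomial and $N$ is exponential. Replace $B$ by $\{0,\dots,\ell-1\}\times\{0,1\}$. Let $D$ and $X$ treat an answer $(i,b)$ as $b$ when the position is $i$, and have no transition on it otherwise. The game still has polynomial size. Lemma 2 holds as before, counting in each offer only the pairs with the current position. The constant offer $\{(i,g(i))\mid 0\le i<\ell\}$ implements $g$. This proves the other two rows. ∎

## 7 Counter Example Guided Inductive Synthesis

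The loop of [1] stores a set of attackers and searches for an admissible $n$-bounded supervisor that defeats them. If there is none, it increments $n$. Otherwise an oracle either adds a successful attacker to the set or confirms resilience.

Proposition 1 gives a version for Problem 1 that always terminates. Replace the bounded search by that proposition, and take counter examples among the $m$-bounded attackers. No attacker is added twice, so at most $\mu$ are stored. If synthesis fails, the stored set proves that no supervisor of any size exists.

The next theorem shows that the supervisor size in Theorem 1 has the right number of exponentials. It also shows that no choice of counter examples, maximally permissive or otherwise, makes the loop of [1] short.

**Theorem 3.** *For every sufficiently large $\kappa$, there is an instance of size polynomial in $\kappa$ with an admissible resilient supervisor such that, for $N=2^{2^\kappa}$:*

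*(a) $\nu(2)\ge2^{N-2}$ for eavesdropping attackers, and $\nu(2^\kappa)\ge2^{N-2}$ for non-eavesdropping attackers.*

*(b) The loop of [1] stores at least $N-4$ attackers before it stops, whatever successful attackers its oracle returns.*

*Proof.* Apply Section 6.2 to a machine that ignores $x,y$, starts at cell $1$ of a blank tape and sweeps right. If it reads a special symbol $\star$, it accepts at once. If it reaches the boundary, it runs a binary counter through all $2^{N-2}$ values of the inner cells and then accepts. Lemmas 1 and 2 give an admissible resilient supervisor.

(a) By Lemma 2(a) and the implementations in Theorem 2, the strategy of any supervisor in question writes this computation. Under a constant unmarked reading, each row is determined by the strategy's state at its start. There are at least $2^{N-2}$ different rows.

(b) For $3\le j\le N-2$, let $f_j$ behave as the strategy of Lemma 2(b), except that it writes $\star$ in cell $j$ of the second row and continues from that configuration. It is legal. Its computation idles after $O(N)$ rows, so it needs only $O(N^2\ell^2)$ states, including the memory for marks.

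Suppose an adversary beats $f_j$. As in Lemma 2(b), the answers of a permitted transcript accepted by $D$ come from a single table. The only error of $f_j$ is at cell $j$, so this table is $j$. Auditing the first block against the second shows that the offers in the first block are exactly the singletons given by the bits of $j$.

All the $f_j$ write the same first block. Hence an adversary beats at most one of them. By Lemma 1(b), an attacker succeeds against at most one $S_{f_j}$.

By (a), the loop stops only when $n\geq2^{N-2}$. For large $\kappa$, it must first reject a value of $n$ that bounds all the $S_{f_j}$. At that point its set contains a different successful attacker for each of these $N-4$ supervisors. ∎

## 8 Supervisor Size for a Fixed Instance

We now fix the instance and let $m$ grow. Constants in this section may depend on the instance.

### 8.1 Possible Growth Rates

**Lemma 3.** *There is a constant $c$ such that, if an attacker succeeds against an $n$-bounded supervisor, then so does a $2^{cn}$-bounded attacker of the same class.*

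*Proof.* The runs available to attackers are generated by an automaton with $O(n)$ states. It records the states of $S$, $G$ and $H$, the phase within the current segment, and the set of plant states consistent with the commands and readings. This is the monitor decomposition of [1]. Its state determines whether a run is damaging or exposing.

Let $A$ succeed, and let $v_1\cdots v_t$ be its observation of a damaging run. Let $d_i$ be the set of events in $\Sigma_{a,A}\cup\Sigma_{s,A}^\#$ that it enables after $v_1\cdots v_i$.

Form an attacker with states $0,\dots,t$ and a sink. It uses decision $d_i$ at state $i$, advances on $v_{i+1}$, and enters the sink on any other observation. In the sink it disables everything it can. Its runs are runs of $(S,A)$ and include the chosen one, so it succeeds.

Let $Z_i$ be the set of states of the $O(n)$-state automaton that are possible on entering state $i$. The states reached while in $i$, or in the sink entered from $i$, depend only on $Z_i$, $d_i$ and $v_{i+1}$, if present. So does $Z_{i+1}$.

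If $Z_i=Z_j$ with $i<j$, delete states $i,\dots,j-1$ and enter $j$ in place of $i$. No new state becomes reachable, and the damage at state $t$ remains. We may therefore assume that the $Z_i$ are distinct, which leaves $2^{O(n)}$ states. ∎

**Theorem 4.** *For every instance and either attacker class, exactly one of the following holds.*

1. *An admissible resilient supervisor exists, and $\nu$ is finite and eventually constant.*
2. *$\nu(m)=\infty$ for all sufficiently large $m$.*
3. *$\nu(m)$ is finite for all $m$, and $\Omega(\log m)\le\nu(m)\le2^{2^{O(m\log m)}}$.*

*Proof.* The function $\nu$ is nondecreasing, and the size of any admissible resilient supervisor bounds it. Suppose neither 1 nor 2 holds. A smallest admissible $m$-resilient supervisor is then not resilient, so Lemma 3 gives $m<2^{c\nu(m)}$. The upper bound is Theorem 1. ∎

### 8.2 The Two Extremes

A fixed plant cannot compare unbounded positions as F4 does. We let the attackers enforce truthful certificates instead. The two games below share the following format.

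The vector $a$ has two bits, $\mathit{cert}$ and $\mathit{seen}$. A reading consists of a *letter* from $\{0,1,\#\}$ and the mark. The answers are $B=\{0,1,\#\}$. A block now ends at each $\#$, and positions within a block start at $0$.

A signal has a *start bit* and a kind, which is $\mathit{main}$, $\mathit{plain}$ or $\mathit{flag}$. The automata $D$ and $X$ accept only transcripts whose start bit is $1$ exactly at position $0$. Each is the union of a main part and a test part.

The main parts, specified later, require every signal to be of kind $\mathit{main}$. That of $D$ accepts only unmarked transcripts. That of $X$ accepts only transcripts with some answer other than $\bot$.

The test parts require exactly two rounds $t<t'$ of kind $\mathit{flag}$, and all others of kind $\mathit{plain}$. Neither flagged round may have letter $\#$, and the answer at $t'$ must not be $\bot$. Subject to this:

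- the test part of $D$ accepts if the transcript audits $t+1$ and $t'+1$;
- the test part of $X$ accepts if it audits $t$ and $t'$.

Finally, $F$ accepts the audits in which exactly one of the two rounds has position $0$.

**Lemma 4.** *There is a constant $c$ such that the following hold for all $n\ge1$.*

*(a) A legal strategy that no $cn$-bounded deaf adversary beats never audits two different positions that are both at most $n$.*

*(b) Let a discreet strategy certify exactly the pairs of rounds with a common position below $n$, or exactly those among them that lie in consecutive blocks. It is legal. Against it, an adversary that permits a transcript accepted by the test part of $D$ also permits one accepted by $X$.*

*Proof.* (a) Take an audit of positions $i\ne j$, both at most $n$, with $i$ least. By legality, $i,j\ge1$. Consider the deaf adversary that offers an answer only at the second flag, and only if the two flags have positions $i-1$ and $j-1$. It needs $O(n)$ states.

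Flagging the rounds just before the two audited ones gives a permitted transcript accepted by $D$. The main part of $X$ accepts nothing this adversary permits. Acceptance by the test part would be an audit of positions $i-1$ and $j-1$, contrary to the choice of $i$. So the adversary beats the strategy, a contradiction.

(b) Legality is immediate. If the strategy certifies $t+1,t'+1$, and neither $t$ nor $t'$ ends a block, then it also certifies $t,t'$ when these are marked instead. Apply Remark 1. ∎

**Theorem 5.** *There is an instance with $\nu(m)=\Theta(\log m)$, and an instance with $\nu(m)=2^{2^{\Theta(m)}}$. Both statements hold for both attacker classes.*

*Proof.* By Lemma 1, it suffices to argue about games, using deaf adversaries for the lower bounds and arbitrary adversaries for the upper bounds. The adversaries constructed below offer nothing on signals other than $\mathit{main}$.

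*Logarithmic growth.* Read each block as a binary number, least significant digit first. The *increment* of a round is $\#$ if its letter is $\#$. Otherwise it is its digit plus the carry, modulo $2$, where the carry is $1$ iff all earlier digits of the block are $1$.

The main part of $D$ accepts a sequence of at least two complete blocks if all answers equal their letters, every block contains a $0$, and the first and last blocks have value zero.

The main part of $X$ accepts an audit of rounds $t<t'$ in consecutive blocks if all answers through $t'$ equal their letters and the letter at $t'$ differs from the increment of $t$.

We first show that every legal strategy is beaten. Suppose one with $n$ states is beaten by no deaf adversary. By Lemma 4(a), it audits only equal positions. It cannot audit rounds of consecutive blocks at a position $n$ or greater. If it did, its state would repeat before the mark in the second block, and deleting that loop would give an audit of unequal positions.

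Let $z$ list the values $0,1,\dots,2^n-1,0$ as blocks of $n+1$ digits. Consider the adversary that offers the successive letters of $z$ and then nothing. It permits a transcript accepted by $D$. It permits none accepted by $X$, since $z$ is incremented correctly at all positions below $n$. This is a contradiction. So no admissible supervisor is resilient, and Theorem 4 gives $\nu(m)=\Omega(\log m)$.

For the upper bound, let $f$ keep $\mathit{seen}=0$ and certify exactly the common positions below $n$ in consecutive blocks. It counts up to the first mark, holds the count until the block ends, and counts down in the next block. This takes $O(n)$ states.

Suppose an $m$-bounded adversary beats $f$. By Lemma 4(b), it permits a transcript accepted by the main part of $D$. The output of $f$ is constant on unmarked readings. Taking a shortest path in the product of the adversary with $D$, we obtain such a transcript of length $O(m)$.

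By Remark 1, its consecutive blocks are incremented correctly at every shared position below $n$. If the first block had fewer than $n$ digits, all blocks would have the same length and would count up without overflow. The last could then not be zero. Thus every block has at least $n$ digits, and the lowest $n$ digits count modulo $2^n$. The transcript has more than $2^n$ blocks, so $m=\Omega(2^n)$. Hence $\nu(m)=O(\log m)$.

*Doubly exponential growth.* Say that a block matches if its answers equal its letters.

The main part of $D$ accepts a sequence of complete blocks with no answer $\bot$, followed by one further round, under two conditions. The last block matches. The bit $\mathit{seen}$ in the final round differs from the truth value of "some earlier block matches".

The main part of $X$ accepts the audits of two rounds whose answers differ and are not $\bot$.

Let $f$ be legal and beaten by no $cn$-bounded deaf adversary, where $c$ is a sufficiently large constant. For $v\in\{0,1\}^n$, consider the adversary that offers the letters of $v\#$ at positions $0,\dots,n$ and nothing at later positions. By Lemma 4(a), it permits no transcript accepted by $X$, and hence none accepted by $D$.

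Consequently, after any unmarked sequence of blocks from $\{0,1\}^n\#$, the strategy correctly reports whether the last block occurred before. Listing two different subsets of $\{0,1\}^n$ must therefore lead to different states. So $f$ has at least $2^{2^n}$ states, and $\nu(m)\ge2^{2^{\Omega(m)}}$.

For the upper bound, let $f$ certify exactly the common positions below $m$. Let it set $\mathit{seen}=1$ exactly in the round after a repeated block of length at most $m$. This discreet strategy needs $2^{O(2^m)}$ states.

Suppose an $m$-bounded adversary beats it. By Lemma 4(b), the main part of $D$ accepts a permitted transcript. Let $\beta$ be its last complete block. We find different answers offered at a common position below $m$ of $\beta$ and an earlier block $\beta'$.

- If $\mathit{seen}=1$, take an earlier copy $\beta'$ of $\beta$. It has length at most $m$ and does not match, whereas $\beta$ does.
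- If $\mathit{seen}=0$, take an earlier matching block $\beta'$. If their letters differ at a shared position below $m$, so do their answers.
- In the remaining case both blocks are longer than $m$, since otherwise they would be equal and $\mathit{seen}$ would be $1$. After the first round of $\beta$, the adversary receives the same input in each of its rounds. Every offer it makes in $\beta$ is therefore already made at a position below $m$. In particular it offers $\#$ at such a position, where the answer in $\beta'$ is a digit.

In each case Remark 1 gives a permitted transcript accepted by $X$, a contradiction. Hence $\nu(m)\le2^{O(2^m)}$. ∎

## 9 Conclusions

A bound on the attacker's size alone makes resilient supervisor synthesis decidable in the full model of [1]. The cost is doubly exponential for non-eavesdropping attackers of fixed size. It is triply exponential as soon as an eavesdropper has two states. Both bounds are optimal, so small attackers imply neither small supervisors nor few counter examples. For a fixed plant, the defender may need exponentially fewer states than the attacker, or doubly exponentially more.

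We have not closed the factor $\log m$ between the top exponents in Theorems 4 and 5. Our lower bounds also rely on attacks on unobservable actuator events. The exact complexity of Problem 1 for sensor attacks alone, or under the normality assumptions of [2], is not determined here.
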